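# Quantum diffusion map from kernel states: a nearly tight tradeoff between memory and copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion map (DM) finds low-dimensional coordinates for a dataset from the eigenvectors of a random walk with Gaussian weights. The quantum diffusion map (qDM) of Sornsaeng *et al.* sees $N$ data points only through copies of the normalized kernel matrix. It uses polylogarithmically many qubits and was estimated to run in time $N^2\,\mathrm{polylog}\,N$. We study all algorithms with this access that keep $q$ qubits, and unlimited classical information, between copies. The task is to output a classical description of the first diffusion coordinate to small constant accuracy, for data with bounded degrees and constant spectral gaps. For every $\eta>0$, worst-case data in dimension $O_\eta(\log N)$ require $N^{3-\eta}/\min\{q,N\}$ copies. Conversely, $O(N^3\log^3N/\min\{q,N\})$ copies suffice in every dimension, and $N^{2+o(1)}$ suffice without quantum memory in dimension $o(\log N)$. With this access and polylogarithmic memory, the worst-case exponent is therefore three. The main tool is a matrix-valued Fisher information inequality for highly mixed states, valid even when the memory stays coherent throughout the computation.

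## I. INTRODUCTION

High-dimensional data are often governed by a few hidden coordinates. Diffusion map (DM) [1] looks for them by running a random walk on the data and keeping its slowest modes. The method and its variants are used to visualize biological data [2] and to distinguish phases of matter [3]. For $N$ points, however, a direct eigen-decomposition of the walk takes $O(N^3)$ operations.

Sornsaeng, Dangniam, Palittapongarnpim and Chotibut [4] proposed a quantum route around this cost. Their quantum diffusion map (qDM) encodes the data in coherent states and traces out the data register. This leaves the density matrix $\hat K=K/N$, where $K$ is exactly the Gaussian kernel matrix. Copies of $\hat K$ then drive a few small registers through density matrix exponentiation [5]. Treating the accuracy parameters as constants, they arrive at a runtime of $N^2\,\mathrm{polylog}\,N$. They attribute the factor $N^2$ to the readout, and suggest that selecting only the top eigenvectors would lower it.

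Here we determine how far this approach can go. Consider any algorithm that receives copies of $\hat K$ and carries $q$ qubits from one copy to the next. For data with bounded degrees and constant gaps, in dimension $\omega(\log N)$, reading out a *single* diffusion coordinate to small constant accuracy takes
$$\frac{N^{3\pm o(1)}}{\min\{q,N\}}$$
copies in the worst case (Theorems 1 and 2). The memory of qDM thus forces nearly cubic cost, and quadratic cost needs $N^{1-o(1)}$ qubits. The obstruction disappears in dimension $o(\log N)$.

Earlier lower bounds do not cover this setting. Density matrix exponentiation is optimal as a subroutine [6], but that does not constrain other algorithms. The Gill–Massar inequality [7] and the cubic bound for tomography [8] concern single-copy measurements. Their extensions to joint measurements of batches [9–11] are the closest work to ours, and they allow no quantum information to pass between batches. They also address the whole state, whereas an adaptive algorithm can concentrate on one eigenvector. Bounds that allow a persistent memory [12, 13] weaken with its dimension $2^q$, and are aimed at registers too small to hold one copy. Our lower bound weakens only linearly in $q$.

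Section II defines the task and the model. Section III presents the two ingredients of the lower bound. Sections IV and V construct the algorithms, and Section VI states the resulting copy complexity. Section VII discusses its scope. Appendices A and B prove the lower bound.

## II. DIFFUSION MAP FROM KERNEL STATES

### A. The first diffusion coordinate

For points $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(N)}\in\mathbb R^d$, with the bandwidth absorbed into the data, let
$$K_{ij}=e^{-\|\boldsymbol x^{(i)}-\boldsymbol x^{(j)}\|^2/2},\qquad d_i=\sum_jK_{ij},\qquad D=\mathrm{diag}(d_i).$$
The transition matrix $P=D^{-1}K$ and its symmetrization $S=D^{-1/2}KD^{-1/2}$ have eigenvalues $1=\lambda_0\ge\lambda_1\ge\dots\ge0$. If $s_k$ is an eigenvector of $S$, then $v_k\propto D^{-1/2}s_k$ is a right eigenvector of $P$. We call the unit vector $v_1$ the *first diffusion coordinate*.

A dataset is *$(\Delta,\gamma)$-conditioned* if all $d_i\le\Delta$ and both $\lambda_0-\lambda_1$ and $\lambda_1-\lambda_2$ are at least $\gamma$. Then $\|K\|\le\Delta$. Since $d_i\ge1$, the condition number $\kappa_D$ of $D$ is also at most $\Delta$, which is the favorable regime of Ref. [4].

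An algorithm *finds $v_1$ to accuracy $\epsilon$* if, with probability at least $2/3$, it outputs a classical vector $\hat v$ with $\min_\pm\|\hat v\pm v_1\|\le\epsilon$. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_p$ is the Schatten norm.

### B. Algorithms with $q$ qubits of memory

A *$q$-qubit algorithm* receives $n$ copies of a state $\rho$ on $\mathbb C^N$, one at a time. At each step it applies an arbitrary instrument with finitely many outcomes to the new copy and its memory. It records the outcome and keeps at most $q$ qubits.

The instrument may depend on the whole record and on independent classical randomness. Workspace within a step, classical computation and coherence time are unrestricted. A *kernel-state algorithm* has $\rho=\hat K$ and no other access to the data.

The algorithm of Ref. [4] is of this kind. It uses the data only to prepare $\hat K$, and it consumes the copies sequentially. It has $q=\mathrm{polylog}\,N$ whenever its phase registers have polylogarithmically many bits.

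## III. LOWER BOUND ROADMAP

We first bound how much a small memory can learn about any one row of a density matrix, in any basis. We then construct data whose kernel depends on the unknown parameters through few such rows. The van Trees inequality combines the two facts.

### A. Score matrix

Fix the classical randomness. The record $y$ is then the outcome of a POVM $\{F_y\}$ on the $n$ copies. Set
$$p(y)=\mathrm{tr}(F_y\rho^{\otimes n}),\qquad \sigma_y=\frac{\sqrt\rho^{\,\otimes n}F_y\sqrt\rho^{\,\otimes n}}{p(y)},$$
and let $X_y$ be the sum of the $n$ one-copy marginals of $\sigma_y$. Then $\mathbb E\sigma_y=\rho^{\otimes n}$ and $\mathbb EX_y=n\rho$. For invertible $\rho$ and a traceless variation $\partial\rho$, the product rule gives the score formula used in Ref. [10],
$$\partial\ln p(y)=\mathrm{tr}\big[\rho^{-1/2}(X_y-n\rho)\rho^{-1/2}\,\partial\rho\big].\tag{1}$$

Inequalities of Gill–Massar type bound the trace of $\mathbb E(X_y-n\rho)^2$. We bound its largest eigenvalue.

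**Lemma 1** (Score inequality). *Fix $\Delta\ge1$ and $\eta>0$, and let $N$ be sufficiently large. For every state $\rho\preceq\Delta I/N$, every $q\ge1$, and every $q$-qubit algorithm using $n\le N^3$ copies,*
$$\mathbb E(X_y-n\rho)^2\preceq\min\Big\{n,\;N^\eta q\Big(\frac nN+q\Big)\Big\}I.\tag{2}$$

The proof, in Appendix A, cuts the stream into blocks. Replacing the memory by the maximally mixed state at a cut costs a factor $4^q$, a device familiar from time–space tradeoffs [14]. This factor becomes harmless when we take moments of order about $q\log N$. The main step shows that the moment matrices of different blocks are almost orthogonal, so that the argument can be iterated.

### B. A hard dataset in logarithmic dimension

Let $N=4h$ and split the points into $h$ groups of four. Group $g$ has a parameter $z_g=\cos\theta_g\in[0.8,0.9]$, and its points receive the angles $\phi_i=\theta_g,\,-\theta_g,\,\pi-\theta_g,\,\pi+\theta_g$. For sign vectors $\xi_i\in\{\pm1\}^{d'}$, define
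$$\boldsymbol x^{(i)}=\big(\sqrt\tau\,\xi_i,\ \sqrt\beta\cos\phi_i,\ \sqrt\beta\sin\phi_i\big)\in\mathbb R^{d'+2}.\tag{3}$$
Write $a=(\cos\phi_i)_i$. Under the prior, the $z_g$ are independent with density $20\cos^2[10\pi(z-0.85)]$.

**Lemma 2** (Hard dataset). *Let $\beta>0$ be smaller than a suitable absolute constant, and let $0<\zeta<1/2$. There is a constant $C$ such that, for all large $N=4h$ and $d'=\lceil C\ln N\rceil$, some choice of $\tau$ and $\xi_i$ has the following properties.*

1. *For every $z$, $\ I/2\preceq K\preceq3I$.*
2. *With prior probability $1-o(1)$, the data are $(3,\beta/10)$-conditioned and $\min_\pm\|v_1\pm a/\|a\|\|=O(\beta)$, with an absolute implied constant.*
3. *For every $z$ there are real vectors $U_j,V_i$, of squared length at most $2N^{\zeta-1}$, such that $\partial K_{ij}/\partial\phi_i=U_j\cdot V_i+O(N^{-3})$ for all $i,j$.*

Appendix B proves this lemma. It builds on two known ideas. High-dimensional kernel matrices resemble a multiple of the identity plus a low-degree part [15], and kernel matrices can be factored through polynomial approximation [16].

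## IV. QUANTUM SUBROUTINE FOR MULTIPLYING BY THE KERNEL MATRIX

Let $u$ be a known real unit vector and let $1\le r\le N$. We estimate $Ku$ by weakly measuring $r$ observables on the same copies, an idea also used in shadow tomography [17]. A particular coupling makes the estimate exactly unbiased. Constants in this section and the next may depend on $\Delta,\gamma,\epsilon$.

### A. Coherent counters

Complete $u$ to a real orthonormal basis, and divide the other basis vectors into groups of at most $r$. For a group $w_1,\dots,w_r$, put
$$g_j=|u\rangle\langle w_j|+|w_j\rangle\langle u|,\qquad h_j=\langle w_j|K|u\rangle .$$
The eigenvalues of $g_j$ lie in $\{0,\pm1\}$.

Prepare $r$ integer counters, each with amplitudes proportional to $\binom{2r}{r+x}$ for $|x|\le r$. When a copy arrives, coherently add the eigenvalue of $g_j$ to counter $j$, for $j=1,\dots,r$ in order, and discard the copy. Measure the counters after $rN$ copies. Each counter needs $O(\log N)$ qubits.

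### B. Mean and covariance

The momenta $p_j\in[-\pi,\pi]$ conjugate to the counters are conserved. They are independent, with density proportional to $\cos^{4r}(p/2)$. Hence $\mathbb E\cos p_j=2r/(2r+1)$ and $\mathrm{Var}(\cos p_j)=O(r^{-2})$. The products $\pi_j=\prod_{k<j}\cos p_k$ therefore satisfy $\mathbb E\pi_j\ge1/2$ and $\mathrm{Var}\,\pi_j=O(1/r)$.

Given the momenta, each copy undergoes $e^{-ip_rg_r}\cdots e^{-ip_1g_1}$. In the Heisenberg picture, this adds to the counter $x_j=i\partial/\partial p_j$ the operator
$$\tilde g_j=|u_j\rangle\langle w_j|+|w_j\rangle\langle u_j|,\qquad u_j=e^{ip_1g_1}\cdots e^{ip_{j-1}g_{j-1}}u .$$
The real part of $u_j$ is $\pi_ju$. As $K$ is real, $\mathrm{tr}(\hat K\tilde g_j)=2\pi_jh_j/N$. So the final counter value divided by $2r\,\mathbb E\pi_j$ is an unbiased estimate of $h_j$.

For real coefficients $c_j$, the centered final value of $\sum_jc_jx_j$ is a sum of three operators.

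1. The initial counters have second moment at most $r\|c\|^2$.
2. The fluctuations of the $rN$ independent copies at fixed momenta have second moment at most $r\Delta\|\sum_jc_j\tilde g_j\|_2^2\le4r\Delta\|c\|^2$.
3. The fluctuation $2r\sum_jc_jh_j(\pi_j-\mathbb E\pi_j)$ of the conditional mean has second moment $O(r)\|c\|^2$, since $\sum_j|c_jh_j|\le\Delta\|c\|$.

The estimates thus have covariance at most $O(1/r)I$. We treat the groups independently, and estimate $\langle u|K|u\rangle$ by measuring $|u\rangle\langle u|$ on $rN$ further copies. One estimate of $Ku$ costs $O(N^2)$ copies.

By averaging, for $0<\delta\le1$ we obtain an unbiased estimate of $Ku$ with
$$\text{covariance}\preceq\frac{\delta^2}{N}I\quad\text{from}\quad O\Big(\frac{N^3}{r\delta^2}\Big)\text{ copies}.\tag{4}$$
For $r=1$, measuring each $g_j$ directly achieves (4) without quantum memory.

## V. EXTRACTING THE EIGENVECTOR

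### A. Arbitrary dimension

Apply (4) to $u=(1,\dots,1)/\sqrt N$, for which $\sqrt N(Ku)_i=d_i$. Coordinatewise medians of $O(\log N)$ repetitions give all degrees to within $2\delta$, with probability $0.99$. Clip them to $[1,\Delta]$ to form $\tilde D$.

Let $\Pi$ project onto the complement of $\tilde D^{1/2}u$. The positive semidefinite matrix
$$A=\Pi\tilde D^{-1/2}K\tilde D^{-1/2}\Pi$$
is within $O(\delta)$ of $S-s_0s_0^T$. For a small constant $\delta$, its top eigenvalue has gap at least $\gamma/2$, and its top eigenvector $s$ is within $O(\delta)$ of $\pm s_1$.

We use the following form of the noisy power method [18]. Let $A\succeq0$ have top eigenvector $s$ and gap $g$. Let the initial vector make angle $\theta$ with $s$, and let $\epsilon'<1/2$. Suppose that the error $e$ of each product satisfies
$$5\|e\|\le g\epsilon',\qquad 5|s\cdot e|\le g\cos\theta .$$
Then $O((\|A\|/g)\log(\tan\theta/\epsilon'))$ iterations reduce the tangent of the angle to $\epsilon'$.

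A uniformly random start has $\cos\theta\ge1/(100\sqrt N)$ with probability $0.99$, so $O(\log N)$ iterations suffice. Compute each product by (4), now with $\delta^2$ a small constant multiple of $1/\log N$. By Chebyshev's inequality and a union bound, both conditions hold throughout with probability $0.99$. The total cost is $O(N^3\log^2N/r)$ copies.

> **Algorithm 1: First diffusion coordinate with $q$ qubits**
>
> **Input:** Copies of $\hat K$. **Output:** An estimate of $v_1$.
>
> 1. Set $r=\max\{1,\lfloor c\min\{q,N\}/\log N\rfloor\}$, for a small constant $c$.
> 2. Estimate the degrees with the subroutine of Sec. IV.
> 3. Run $O(\log N)$ noisy power iterations on $A$ from a random start.
> 4. Multiply the result by $\tilde D^{-1/2}$ and normalize.

### B. Low dimension

In low dimension the kernel is nearly sparse, so it can be estimated by thresholding, as for sparse covariance matrices [19]. Let $|\boldsymbol x\rangle$ denote a coherent state. For every $\boldsymbol w\in\mathbb R^d$,
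$$\sum_je^{-\|\boldsymbol w-\boldsymbol x^{(j)}\|^2}=\sum_j|\langle\boldsymbol w|\boldsymbol x^{(j)}\rangle|^2\le\|K\|\le\Delta .$$
Averaging over $\boldsymbol w\sim\mathcal N(\boldsymbol x^{(i)},\tfrac32I)$ gives
$$\sum_j\sqrt{K_{ij}}\le2^d\Delta.\tag{5}$$

Cover all pairs by $N$ matchings. For each matching, measure in the basis $(|i\rangle\pm|j\rangle)/\sqrt2$, whose outcomes have probabilities $(1\pm K_{ij})/N$. By Bernstein's inequality, $O(N^2\log N/\delta^2)$ copies in total give every entry to within $\delta$, with probability $0.99$.

Subtract $\delta$ from each off-diagonal estimate and replace negative values by zero. The error in each entry is now at most $\min\{K_{ij},2\delta\}\le\sqrt{2\delta K_{ij}}$. By (5), both the degree errors and the operator norm error are at most $\sqrt{2\delta}\,2^d\Delta$. Taking $\delta$ to be a small multiple of $4^{-d}$ and diagonalizing classically finds $v_1$.

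## VI. COPY COMPLEXITY OF QUANTUM DIFFUSION MAP

Theorem 1 is deduced from Lemmas 1 and 2 in Appendix B. Theorem 2 collects the results of Secs. IV and V.

**Theorem 1** (Lower bound). *There are absolute constants $\epsilon,\gamma>0$ with the following property. For each $\eta\in(0,1)$ there is $C_\eta$ such that the following holds for all sufficiently large $N$ divisible by four, all $d\ge C_\eta\ln N$, and all $q\ge1$. Any $q$-qubit kernel-state algorithm that finds $v_1$ to accuracy $\epsilon$ on every $(3,\gamma)$-conditioned set of $N$ points in $\mathbb R^d$ uses*
$$n\ge\frac{N^{3-\eta}}{\min\{q,N\}}$$
*copies.*

**Theorem 2** (Upper bounds). *Fix $\Delta,\gamma,\epsilon>0$. On $(\Delta,\gamma)$-conditioned data in $\mathbb R^d$, a kernel-state algorithm can find $v_1$ to accuracy $\epsilon$ using either*

1. *$q\ge1$ qubits and $O(N^3\log^3N/\min\{q,N\})$ copies, independently of $d$, or*
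2. *no quantum memory and $O(16^dN^2\log N)$ copies.*

For $q=\mathrm{polylog}\,N$, the cost is thus at most $N^{2+o(1)}$ when $d=o(\log N)$, and it equals $N^{3\pm o(1)}$ when $d=\omega(\log N)$.

Theorem 1 also holds for the expected number of copies. Indeed, its proof needs only success probability $0.6$, and that survives truncating a run at a constant multiple of its expected length.

Each copy takes at least one time step. The estimate $N^2\,\mathrm{polylog}\,N$ of Ref. [4] therefore cannot hold as a worst-case guarantee of small constant error, even for $\kappa_D\le3$. The discrepancy comes from normalization. For bounded degrees, the products of density matrices formed there encode $D/N^2$ and $S/\Theta(N^3)$, so the phase accuracies cannot be independent of $N$. Theorem 1 shows that no replacement of those subroutines restores the estimate with the same access and memory.

## VII. DISCUSSION AND CONCLUSION

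For well-conditioned data in dimension $\omega(\log N)$, we have found the worst-case number of kernel states needed for one diffusion coordinate, up to a factor $N^{o(1)}$ and for every memory size. Selecting only the leading eigenvector does not avoid the cubic cost. Additional qubits reduce that cost in proportion to their number, until there are about $N$ of them.

Reference [4] also asks about returning eigenvectors as quantum states. Any $N$-dimensional state can be estimated to constant operator norm error from $O(N)$ single-copy measurements [20]. Under the assumptions of Theorem 1, preparing $|v_1\rangle$ with sufficiently high constant fidelity therefore takes $\Omega(N^{2-\eta}/\min\{q,N\})$ kernel states. We do not claim that this consequence is tight.

The lower bound depends on the access model. It does not apply to algorithms that query coordinates or kernel entries, as in quantum graph sparsification [21], or that keep the data register or invert its preparation. The upper bounds count copies rather than gates. We leave open whether $N^\eta$ in Lemma 1 can be replaced by a polylogarithm, and what the exponent is in dimension $C\log N$ for each fixed $C$.

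## APPENDIX A: PROOF OF THE SCORE INEQUALITY

### 1. Reduction to the maximally mixed state

Fix an arbitrary unit vector $|0\rangle$ and complete it to a basis $|0\rangle,\dots,|N-1\rangle$. Call the copies *sites*, and put
$$c_{js}=|0\rangle\langle j|\ \text{ on site }s,\qquad B_j=\sum_sc_{js},\qquad n_0=B_0 .$$
Then $\langle j|X_y|0\rangle=\mathrm{tr}(\sigma_yB_j)$. Cauchy–Schwarz and $\mathbb E\sigma_y=\rho^{\otimes n}$ give
$$\mathbb E|\langle j|(X_y-n\rho)|0\rangle|^2\le n\rho_{jj}.$$
Summing over $j$ proves the bound $nI$ in (2), which settles $q>N$. The term $j=0$ is at most $\Delta n/N$.

For the other terms we prove the following. If $\rho=I/N$, $1\le q\le N$, $n\le N^4$, and $N$ is large in terms of $\eta$, then
$$\mathbb E\sum_{j\ge1}|\mathrm{tr}(\sigma_yB_j)|^2\le N^\eta q(n/N+q).\tag{A1}$$

To see that this suffices, filter $\lceil2\Delta n\rceil$ maximally mixed copies with the Kraus operator $(N\rho/\Delta)^{1/2}$. Each attempt succeeds with probability $1/\Delta$ and then yields $\rho$. Feed the first $n$ successes to the given algorithm. The combination is again a $q$-qubit algorithm.

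With probability at least $1/2$ there are enough successes. Given such a pattern, $y$ has law $p$, and the sum of marginals for the combined algorithm is $X_y$ plus a fixed matrix. A variance is at most a second moment. Hence $\mathbb E\sum_{j\ge1}|\langle j|(X_y-n\rho)|0\rangle|^2$ is at most twice the left side of (A1) for the combined algorithm. Applying (A1) with $\eta/2$ proves Lemma 1.

### 2. Moment matrices

Fix integers $b\ge2$ and $p$ with $2^p\ge32b^2$, and a weight $\mu$ to be chosen. From now on $j\ge1$, and $\mathcal V$ is the span of these $|j\rangle$. The $c_{js}$ commute with each other, because any product of two on the same site vanishes.

On a block of $t$ sites we use two families of operators $\alpha_{j\lambda}$.

* The *short* family has one label for each site, with $\alpha_{js}=\sqrt\mu\,c_{js}$.
* The *long* family has in addition a label $*$, with $\alpha_{j*}=B_j$ summed over the block.

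For $k$-tuples $J$ and $\lambda$, write $\alpha_{J\lambda}=\prod_r\alpha_{j_r\lambda_r}$. For $\sigma\succeq0$, define a matrix on $\mathcal V^{\otimes k}$ by
$$\langle J|M_k(\sigma)|J'\rangle=\sum_\lambda\mathrm{tr}\big(\sigma\,\alpha_{J'\lambda}^\dagger\alpha_{J\lambda}\big),\qquad M_0(\sigma)=\mathrm{tr}\,\sigma .$$
The map $M_k$ is linear and positive. For $\varphi\succeq0$ we have $\mathrm{tr}[\varphi M_k(\sigma)]=\mathrm{tr}(\sigma O_\varphi)$, where
$$O_\varphi=\sum_{\lambda,J,J'}\varphi_{J'J}\,\alpha_{J'\lambda}^\dagger\alpha_{J\lambda}=\sum_\nu A_\nu^\dagger A_\nu .$$
Here the $A_\nu$ are polynomials in the $\alpha$'s. The operator $O_\varphi$ commutes with $n_0$.

We call $\sigma\succeq0$ *$(m,R,\Gamma)$-bounded* if $\mathrm{tr}\,\sigma\le1$ and
$$\|M_k(\sigma)\|_p\le\Gamma R^k\qquad(0\le k\le m).$$
For the long family we also require that $\sigma$ be supported on $n_0\le H$, where $H=R/\mu$. We omit $\Gamma$ when it equals one. The term is used only for parameters satisfying
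$$\Gamma\ge1,\qquad H\ge\mu\ge2mN^{1/p}.\tag{A2}$$

Two auxiliary matrices on $\mathcal V^{\otimes(a+e)}$ will be useful.

* $Q_{a,e}$ is the part of $\mu^{-e}M_{a+e}$ in which exactly the first $a$ labels are $*$. Thus $0\preceq\mu^eQ_{a,e}\preceq M_{a+e}$.
* $T_{a,e,z}$ has as entries the expectations of products of $a$ factors $|j'\rangle\langle0|$, $a$ factors $|0\rangle\langle j|$, $e$ factors $|j'\rangle\langle j|$ and $z$ factors $|0\rangle\langle0|$. The products are summed over placements on *distinct* sites.

In $Q_{a,e}$, the only possible coincidences of site variables match a $B^\dagger$ with a $B$. Each produces a factor $|j'\rangle\langle j|$. Summing over these partial matchings, and inverting by inclusion–exclusion, gives
$$Q_{a,e}=\sum_{\text{matchings}}T_{a-l,e+l,0},\qquad T_{a,e,0}=\sum_{\text{matchings}}(-1)^lQ_{a-l,e+l},\tag{A3}$$
where $l$ is the size of the matching. We suppress permutations of rows and columns, which preserve Schatten norms.

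We record three elementary facts.

**The maximally mixed state.** Here $T_{a,e,0}=0$ for $a>0$, so (A3) gives $\|Q_{a,e}\|\le a!\,(t/N)^{a+e}$. For either family and $k\le\mu$, it follows that
$$M_k\big((I/N)^{\otimes t}\big)\preceq(2\mu t/N)^kI.\tag{A4}$$

**Joining blocks.** Let $\sigma_1,\dots,\sigma_b\succeq0$ act on $b$ blocks. For $f\in[b]^k$, let $Y_f$ be the tensor product of the matrices $M_{|f^{-1}(i)|}(\sigma_i)$, with the $i$th placed on the factors $f^{-1}(i)$. Then
$$M_k\Big(\bigotimes_i\sigma_i\Big)=\sum_fY_f\ \ \text{(short)},\qquad M_k\Big(\bigotimes_i\sigma_i\Big)\preceq b^k\sum_fY_f\ \ \text{(long)}.\tag{A5}$$
The equality sorts site labels by block. For the inequality, also expand each $B_j$ into its $b$ parts and apply Cauchy–Schwarz.

**Changing family.** *If $\sigma$ is $(m,R)$-bounded for the short family and $\Pi$ projects onto $n_0\le H$, then $\Pi\sigma\Pi$ is $(m,3H^2)$-bounded for the long family.*

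Let $k=a+e\le m$. Fix $w\in\mathcal V^{\otimes k}$, a vector $\psi$ in the range of $\Pi$, and the last $e$ sites. For distinct $s=(s_1,\dots,s_a)$, put
$$\psi_s=\sum_J\bar w_J\,c_{j_1s_1}\cdots c_{j_ks_k}\psi .$$
This vector has $n_0\le2H$. It lies in the range of the projector $E_s$ onto the letter $0$ at the sites $s$. Since $\sum_sE_s\preceq n_0^a$, we get $\|\sum_s\psi_s\|^2\le(2H)^a\sum_s\|\psi_s\|^2$. Therefore
$$Q_{a,e}(\Pi\sigma\Pi)\preceq(2H)^aQ_{0,k}(\Pi\sigma\Pi)\preceq(2H)^aQ_{0,k}(\sigma),$$
where the last step uses $[O_\varphi,n_0]=0$. Summing over the positions of the labels $*$ bounds the long moment by $(2H+\mu)^kH^k\le(3H^2)^k$. The support condition holds because $H\le3H^2/\mu$.

### 3. Reordering the operators

**Lemma 3.** *Let $\sigma$ be $(m,R,\Gamma)$-bounded and $k\le m$. Define $M'_k$ as $M_k$, but with the $2k$ operators in any fixed order in which each $\alpha^\dagger_{j'_r\lambda_r}$ stands to the left of its partner $\alpha_{j_r\lambda_r}$. Then $\|M'_k\|_p\le\Gamma(16R)^k$.*

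*Proof.* We have $\|Q_{a,e}\|_p\le\Gamma R^aH^e$ for $a+e\le m$. There are at most $\binom ala^l$ matchings of size $l$. So (A3) bounds $\|T_{a,e,0}\|_p$ by $\Gamma R^aH^e(1+a/\mu)^a$.

For the long family, adding $z$ factors $|0\rangle\langle0|$ multiplies the operator by $g(n_0)$, the number of ordered choices of $z$ sites among $n_0-a$. We set $g=0$ when $n_0<a$. This amounts to replacing $\sigma$ by $g^{1/2}\sigma g^{1/2}$. Since $0\le g\le H^z$ for $n_0\le H$, and $[O_\varphi,n_0]=0$, the new moment matrices are at most $H^z$ times the old ones. Hence
$$\|T_{a,e,z}\|_p\le2^a\Gamma R^aH^{e+z}.\tag{A6}$$

Now expand $M'_k$. There are at most $2^k$ choices of the pairs labeled $*$. Each such pair has two site variables, and we give each the weight $\sqrt R$. Every other pair has a prefactor $\mu$ and one site variable, to which we give the weight $H$. Weights and prefactors multiply to $R^k$.

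Partition the variables according to which take the same value. On a class of $r$ variables, the product of matrix units is either zero or one matrix unit times Kronecker deltas. Each delta joins a row index to a column index, so it contributes a factor $I_{\mathcal V}$ of norm at most $N^{1/p}$.

The class has at most $r-1$ deltas. Indeed, each delta uses two of its at most $2r$ indices. If there are exactly $2r$, then the class consists of whole pairs, so its leftmost index is left open.

After removing the deltas, we are left with some $T_{a,e,z}$ with $a+e\le k$. For the short family, every class begins with a $c^\dagger$ and ends with a $c$, so $a=z=0$ and (A6) is valid there too.

In (A6), a singleton class is charged exactly its weight. A class with $r\ge2$ is charged at most $H$, whereas its weights multiply to at least $(\mu H)^{r/2}\ge H\mu^{r-1}$. Each class therefore gains a factor $x^{r-1}$, where $x=N^{1/p}/\mu\le1/(2m)$.

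Inserting the variables one at a time shows that these gains, summed over partitions, total at most $\prod_{i<2k}(1+ix)\le4^k$. Thus $\|M'_k\|_p\le2^k\cdot4^k\cdot2^k\,\Gamma R^k$. ∎

**Lemma 4.** *If $\sigma$ is $(m,R,\Gamma)$-bounded and $\Gamma\le2^{m/2}$, then $\sigma$ is $(m,32R)$-bounded.*

*Proof.* Let $1\le k\le m$ and $l=\lfloor m/k\rfloor$, so that $kl\ge m/2$. Put $p'=p/(p-1)$. Choose $\varphi\succeq0$ with $\|\varphi\|_{p'}=1$ and $\mathrm{tr}(\varphi M_k)=\|M_k\|_p$. Jensen's inequality and Lemma 3 give
$$\|M_k\|_p^l\le\mathrm{tr}(\sigma O_\varphi^l)=\mathrm{tr}(\varphi^{\otimes l}M'_{kl})\le\Gamma(16R)^{kl}\le(32R)^{kl}.\qquad∎$$

### 4. Almost orthogonality of successive blocks

The triangle inequality would bound $\sum_fY_f$ by $(bR)^k$. The next lemma replaces $b$ in this base by an absolute constant. Its last step follows the pattern of the Cotlar–Stein lemma [22]. Put $\chi=2b^{4bp}N^{1/p}$.

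**Lemma 5.** *Let $\sigma_1,\dots,\sigma_b\succeq0$ be adapted random operators on blocks of $t$ sites, with $\mathbb E[\sigma_i\mid\text{past}]\preceq(I/N)^{\otimes t}$. Let $(2m,R)$ satisfy (A2), let $H\ge\chi t/N$, and let $0<\theta<1$. Outside an event of probability $\theta$, the following holds: if all $\sigma_i$ are $(2m,R)$-bounded, then*
$$\Big\|\sum_{f\in[b]^k}Y_f\Big\|_p\le\frac b\theta(4R)^k\qquad(1\le k\le m).$$

*Proof.* Fix $f,f'\in[b]^k$ and a cut $1\le c<b$. Let $Z=\{r:f(r)\le c\}$, and let $l$ be the number of $r\in Z$ with $f'(r)>c$. Factor $Y_f^{p-1}=\varphi\otimes\psi$, where $\varphi$ collects the first $c$ blocks and acts on the factors in $Z$.

Let $\sigma=\bigotimes_i\sigma_i$. Define the operators $O$ as before, with the $r$th pair of $\alpha$'s taken from block $f'(r)$. The $\alpha$'s commute, so $O_{\varphi\otimes\psi}=\sum_\nu A_\nu^\dagger O_\psi A_\nu$ when $O_\varphi=\sum_\nu A_\nu^\dagger A_\nu$. By Cauchy–Schwarz,
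$$\big[\mathrm{tr}(Y_f^{p-1}Y_{f'})\big]^2\le\mathrm{tr}(\sigma O_\varphi)\cdot\sum_\nu\mathrm{tr}\big(\sigma A_\nu^\dagger O_\psi^2A_\nu\big).\tag{A7}$$

Suppose that all blocks are bounded. Then $\|\varphi\|_{p'}\le R^{(p-1)|Z|}$ and $\|\psi\|_{p'}\le R^{(p-1)(k-|Z|)}$. The second factor of (A7) pairs $\varphi\otimes\psi\otimes\psi$ with a tensor product of reordered moment matrices, one for each block, of total order $2k-|Z|\le2m$. Lemma 3 bounds this factor by $16^{2k}R^{p(2k-|Z|)}$.

For the first factor, condition on the history through block $c$, and assume only that these $c$ blocks are bounded. This fixes $\varphi$. The quantity $\mathrm{tr}(\sigma O_\varphi)$ is linear and monotone in each later $\sigma_i$, and exactly $l$ pairs lie in later blocks. Average those blocks out from last to first, using (A4). Hölder's inequality then bounds the conditional expectation by
$$R^{(p-1)|Z|}R^{|Z|-l}\Big(\frac{2\mu t}{N}N^{1/p}\Big)^l\le R^{p|Z|}\,b^{-4bpl}.$$

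Apply Markov's inequality with the factor $G_k=(b/\theta)(2b^2)^k$. A union bound over $k,f,f',c$ costs at most $\theta$. Outside that event, when all blocks are bounded,
$$\mathrm{tr}(Y_f^{p-1}Y_{f'})\le G_k^{1/2}16^kR^{pk}\,b^{-2bpl}.$$
For some cut $c$, the number $bl$ is at least $\#\{r:f(r)<f'(r)\}$.

For $A,B\succeq0$ and $p\ge2$ we have
$$\|A^{1/2}B^{1/2}\|_p^p\le\mathrm{tr}(A^{p/2}B^{p/2})\le\big[\mathrm{tr}(A^{p-1}B)\,\mathrm{tr}(AB^{p-1})\big]^{1/2}.$$
The first step is the Araki–Lieb–Thirring inequality [23]. The second is Cauchy–Schwarz in the two eigenbases. Writing $\mathrm{dist}$ for Hamming distance, we obtain
$$\omega_{ff'}:=\|Y_f^{1/2}Y_{f'}^{1/2}\|_p\le\big(G_k^{1/2}16^k\big)^{1/p}R^k\,b^{-\mathrm{dist}(f,f')}.$$

Finally, expand $\mathrm{tr}(\sum_fY_f)^p$ and apply Hölder's inequality to each cyclic product. The result is at most $\mathrm{tr}\,\omega^p$, which is at most $b^k$ times the $p$th power of the largest row sum of $\omega$. Since $\sum_{f'}b^{-\mathrm{dist}(f,f')}\le2^k$ and $2^p\ge32b^2$,
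$$\Big\|\sum_fY_f\Big\|_p^p\le b^kG_k^{1/2}16^k(2R)^{pk}\le\frac b\theta(4R)^{pk}.\qquad∎$$

### 5. Cutting the memory

Consider a $q$-qubit algorithm on $b$ blocks of maximally mixed copies. Modify it by completely depolarizing the memory between blocks. Let $p'(y)$ be the new law of the record.

The new POVM elements are tensor products over the blocks. Given the earlier record, the $i$th factor belongs to a $q$-qubit algorithm on block $i$. Its normalization $\sigma_i$ satisfies $\mathbb E_{p'}[\sigma_i\mid\text{past}]=(I/N)^{\otimes t}$.

The depolarizing channel is the average of $4^q$ Pauli conjugations, one of which is the identity. With $\Xi=4^{qb}$, it follows that
$$p(y)\sigma_y\preceq\Xi\,p'(y)\bigotimes_i\sigma_i,\qquad p(y)\le\Xi\,p'(y).$$
The event $p(y)<\theta p'(y)$ has probability at most $\theta$ in the original experiment. Outside it,
$$\sigma_y\preceq\frac\Xi\theta\bigotimes_i\sigma_i.\tag{A8}$$

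### 6. Induction over block lengths

Choose
$$L=\lceil4\log_bN\rceil,\qquad\theta=N^{-8}(3b\Xi)^{-L},\qquad\Gamma=b\Xi/\theta^2,$$
$$m_\ell=2^{L-\ell+1}\lceil\log_2\Gamma\rceil,\qquad\mu=2m_0N^{1/p}.$$
Constants below may depend on $b$ and $p$. We have $\mu=O(qN^{4/\log_2b+1/p}\log N)$.

A block of level $\ell$ has $b^\ell$ sites. Let $\ell_*$ be the first level with $b^{\ell_*}\ge\mu N$. For large $b$, $p$ and $N$ we have $\ell_*\le L$.

Up to level $\ell_*$ we use the short family, with $R_\ell=128^\ell\chi b\mu^2$ and $\tilde\sigma=\sigma$. At level $\ell_*$ we change family, with cutoff $H_*=128^{\ell_*}\chi b\mu$. From then on we use the long family, with
$$R_\ell=3H_*^2(128b)^{\ell-\ell_*},\qquad\tilde\sigma=\Pi\sigma\Pi ,$$
where $\Pi$ imposes $n_0\le H_*$ on every sub-block of level $\ell_*$.

At all levels, (A2) holds and $R_\ell/\mu\ge\chi b^\ell/N$. Passing from $\sigma$ to $\tilde\sigma$ preserves both (A8) and the expectation hypothesis of Lemma 5.

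We claim that, for every $q$-qubit algorithm on a block of level $\ell\le L$,
$$\Pr\big[\tilde\sigma_y\text{ is not }(m_\ell,R_\ell)\text{-bounded}\big]\le(3b\Xi)^\ell\theta.\tag{A9}$$
At level zero, $\|M_1\|_p\le\mu$ and higher moments vanish, so the claim holds. The change of family preserves it, by subsection 2.

For the step from $\ell$ to $\ell+1$, cut the memory. In the modified experiment, all $b$ sub-blocks are bounded and the conclusion of Lemma 5 holds, except with probability $b(3b\Xi)^\ell\theta+\theta$. In the original experiment this probability grows by at most a factor $\Xi$, and (A8) fails with probability at most $\theta$. The total is at most $(3b\Xi)^{\ell+1}\theta$.

On the remaining event, (A5) and (A8) show that $\tilde\sigma_y$ is $(m_{\ell+1},4R_\ell,\Gamma)$-bounded for the short family, or $(m_{\ell+1},4bR_\ell,\Gamma)$-bounded for the long family. Lemma 4 removes $\Gamma$ and proves (A9).

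Now pad the given algorithm with ignored copies, up to the least $t=b^\ell\ge\max\{n,\mu N\}$. This leaves $\mathrm{tr}(\sigma_yB_j)$ unchanged, and $t\le bN^4$.

For the long family, Cauchy–Schwarz gives $\sum_j|\mathrm{tr}(\tilde\sigma_yB_j)|^2\le\|M_1(\tilde\sigma_y)\|$. The left side is also always at most $t^2$. By (A9), its expectation is at most $R_\ell+b^2$.

Replacing $\tilde\sigma_y$ by $\sigma_y$ moves the vector $(\mathrm{tr}\,\tilde\sigma_yB_j)_j$ by at most
$$t\|\sigma_y-\tilde\sigma_y\|_1\le2t\sqrt{\mathrm{tr}\,\sigma_y(I-\Pi)}.$$
In the state $\mathbb E\sigma_y$, the count $n_0$ on a sub-block of level $\ell_*$ is binomial with mean at most $b\mu\le H_*/6$. So the mean square displacement is at most $4t^3\,2^{-H_*}=o(1)$.

The left side of (A1) is therefore $O(R_\ell)$, and
$$R_\ell\le3\cdot128^{2L}\chi^2b^2\mu\,\frac tN=O\Big(N^{64/\log_2b+4/p}\log^2N\cdot q\Big(\frac nN+q\Big)\Big).$$
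Choosing first $b$ and then $p$ large in terms of $\eta$ proves (A1), and hence Lemma 1. ∎

## APPENDIX B: ANALYSIS OF THE HARD DATASET

### 1. The background kernel

Choose $\kappa\in(0,1)$ with $2\kappa\ln(e/\kappa)\le\zeta$, and put $\omega=e^{3/\kappa}$. Take $C\ge6\omega^2+2/\beta^2$. Define $\tau$ by
$$(e^{-\tau}\cosh\tau)^{d'}=e^\beta/N,$$
and set $\ell=\tau d'$. For large $N$ we have $1/(2C)\le\tau\le2/C$ and $\ln N-\beta\le\ell\le2\ln N$.

The first $d'$ coordinates in (3) contribute the kernel $A(\xi,\xi')=e^{-\ell}e^{\tau\xi\cdot\xi'}$, whose mean on the cube is $e^\beta/N$. Truncate its Taylor series:
$$\tilde A(\xi,\xi')=e^{-\ell}\sum_{k\le\kappa\ell}\frac{(\tau\xi\cdot\xi')^k}{k!}.$$
Both $\tilde A$ and $A-\tilde A$ are positive semidefinite kernels. Termwise comparison with exponential series gives
$$|\tilde A|\le e^{-\ell}(e/\kappa)^{\kappa\ell}\le2N^{\zeta-1},\qquad|A-\tilde A|\le e^{-4\ell}e^{\omega\tau|\xi\cdot\xi'|}.\tag{B1}$$
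Since $\mathbb Ee^{\omega\tau|\xi\cdot\xi'|}\le2e^{\omega^2\tau\ell/2}\le2e^\ell$, the mean of $\tilde A$ is $\bar A=e^\beta/N+O(N^{-3})$.

Draw the $\xi_i$ independently and uniformly, and use the same letters for the resulting $N\times N$ matrices. Let $\mathbb 1$ be the all-ones matrix. Each of the following holds with probability $1-o(1)$.

**(a)** For all $i\ne j$, $\ |A_{ij}-\tilde A_{ij}|=O(N^{-3})$. Hoeffding's inequality gives $|\xi_i\cdot\xi_j|\le d'/\omega$ for all pairs, and then (B1) applies.

**(b)** $\|\tilde A-\bar A\mathbb 1\|\le12\tau$. The characters of the cube diagonalize both kernels. On characters of degree $k$, the kernel $A$ has eigenvalue $(e^\beta/N)\tanh^k\tau$, and the eigenvalue of $\tilde A$ lies between zero and this. Hence $\tilde A(\xi,\xi')-\bar A=\Psi(\xi)\cdot\Psi(\xi')$ for vectors in dimension $2^{d'}$ with
$$\|\Psi\|^2\le2N^{\zeta-1},\qquad\|\mathbb E\Psi\Psi^T\|\le2\tau/N .$$
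We apply the matrix Chernoff bound [24]. For independent positive semidefinite $Z_i$ of size $M$ and norm at most $R$, it states that $\Pr[\|\sum Z_i\|\ge x]\le M2^{-x/R}$ whenever $x\ge6\|\sum\mathbb EZ_i\|$. Take $Z_i=\Psi(\xi_i)\Psi(\xi_i)^T$ and $x=12\tau$.

**(c)** For any fixed $w\in[-1,1]^N$, all $i$ satisfy $\sum_j\tilde A_{ij}w_j=\bar A\sum_jw_j+o(1)$. This follows from Hoeffding's inequality conditional on $\xi_i$, using (B1) and $\zeta<1/2$.

Put $a'=(\sin\phi_i)_i$. The vectors $(1,\dots,1)$, $a$ and $a'$ are mutually orthogonal for every $z$. By Fubini's theorem, we can fix the $\xi_i$ so that (a) and (b) hold, (c) holds for $(1,\dots,1)$, and (c) holds for $a$ and $a'$ with prior probability $1-o(1)$.

### 2. Proof of Lemma 2

Let $A'=e^{-\beta}(A-I)$. It has nonnegative entries, zero diagonal and row sums $1+o(1)$. Also $\|A'-\mathbb 1/N\|\le13\tau\le13\beta^2$.

Off the diagonal, $K_{ij}=A'_{ij}\exp[\beta(a_ia_j+a'_ia'_j)]$. Expand the exponential to first order. The remainder has entries at most $\beta^2A'_{ij}$, so its row sums and norm are $O(\beta^2)$. The linear term is $\beta\,\mathrm{diag}(a)A'\mathrm{diag}(a)$ plus the same expression in $a'$. Thus, for every $z$,
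$$K=I+\frac1N\big(\mathbb 1+\beta aa^T+\beta a'a'^T\big)+O(\beta^2)\tag{B2}$$
in operator norm, with an absolute constant. This proves part 1.

When (c) holds for $a$ and $a'$, the linear term has row sums $o(1)$. Then $d_i=2+O(\beta^2)$ and $S=K/2+O(\beta^2)$. Up to $O(\beta^2)$, the eigenvalues of $S$ are
$$1,\qquad\frac12+\frac{\beta\|a\|^2}{2N},\qquad\frac12+\frac{\beta\|a'\|^2}{2N},\qquad\frac12,\dots,\frac12 .$$
Since $\|a\|^2\ge0.64N$ and $\|a'\|^2\le0.36N$, both gaps around $\lambda_1$ exceed $\beta/10$. The Davis–Kahan theorem puts $s_1$, and hence $v_1$, within $O(\beta)$ of $\pm a/\|a\|$. This proves part 2.

Let $|\phi\rangle$ be the coherent state at $\sqrt\beta(\cos\phi,\sin\phi)$. Its derivative $|\dot\phi\rangle$ has length $\sqrt\beta\le1$ and is orthogonal to $|\phi\rangle$. By (a),
$$\frac{\partial K_{ij}}{\partial\phi_i}=A_{ij}\langle\phi_j|\dot\phi_i\rangle=\tilde A_{ij}\langle\phi_j|\dot\phi_i\rangle+O(N^{-3}).$$
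This includes $i=j$, where the inner product vanishes. By (B1), $\tilde A$ has Gram vectors of squared length at most $2N^{\zeta-1}$. Tensoring them with $|\phi_j\rangle$ and $|\dot\phi_i\rangle$ proves part 3. ∎

### 3. Proof of Theorem 1

Use Lemma 2 with $\zeta=\eta/5$, set $\gamma=\beta/10$, and pad the data with zero coordinates up to dimension $d$. Suppose that an algorithm succeeds with fewer than $N^{3-\eta}/\min\{q,N\}$ copies.

Repeat it a constant number of times. Select an output that lies within $2\epsilon$, up to sign, of a majority of the outputs. This gives accuracy $3\epsilon$ with failure probability at most $\epsilon^2$. It uses the same memory and $n=O(N^{3-\eta}/\min\{q,N\})$ copies.

**Information required.** Under the prior, $\|a\|$ has mean square distance $O(1)$ from $\bar a=(N\,\mathbb Ez_1^2)^{1/2}$. Estimate $z_g$ by $\bar a|\hat v_i|$, where $i$ is a point of group $g$, and clip the estimate to $[0.8,0.9]$. By Lemma 2(2),
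$$\sum_g\mathbb E(\hat z_g-z_g)^2\le O\big((\epsilon+\beta)^2N\big)+o(N),$$
with an absolute constant. Fix a value of the classical randomness for which this holds.

Let $\mathcal F(z)$ be the Fisher information matrix of the record. Each coordinate of the prior has Fisher information $I_0=400\pi^2$. The van Trees inequality [25] states that
$$\mathbb E(\hat z_g-z_g)^2\ge\frac1{\mathbb E\mathcal F_{gg}+I_0}.$$
It applies because the likelihoods are smooth and positive and the prior density vanishes at the endpoints. Sum over $g$ and use convexity. For sufficiently small absolute $\epsilon$ and $\beta$, we obtain
$$\mathbb E\,\mathrm{tr}\,\mathcal F\ge N.\tag{B3}$$

**Information available.** Fix $z$. Let $G$ be the entrywise real part of $K^{-1/2}(X_y-n\hat K)K^{-1/2}$. By Lemmas 1 and 2(1), every real vector $u$ satisfies
$$\mathbb E\|Gu\|^2\le4\Lambda\|u\|^2,\qquad\Lambda=\min\{n,\ N^\zeta q(n/N+q)\}.$$

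Put $W_{ji}=\partial K_{ij}/\partial\phi_i$. By (1), the score of the angle $\phi_i$ is $2(GW)_{ii}$. Lemma 2(3) gives $W=UV^T+E$, where $U$ and $V$ have rows $U_j$ and $V_i$, and $\|E\|_2=O(N^{-2})$. Therefore
$$\mathbb E\sum_i(GW)_{ii}^2\le2\max_i\|V_i\|^2\,\mathbb E\|GU\|_2^2+2\,\mathbb E\|GE\|_2^2=O(\Lambda N^{2\zeta-1}).$$
Each $z_g$ moves four angles, each at speed less than three. Hence $\mathrm{tr}\,\mathcal F(z)=O(\Lambda N^{2\zeta-1})$ for every $z$, and (B3) forces
$$\Lambda=\Omega(N^{2-2\eta/5}).$$

If $q\le N^{1-\eta/2}$, then $\Lambda\le N^\zeta q(n/N+q)=O(N^{2-4\eta/5})$. Otherwise $\Lambda\le n=O(N^{2-\eta/2})$. Both cases are contradictory for large $N$. ∎
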